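\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The exact dimension limit of likelihood screening for longitudinal data with time interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood screening ranks each covariate in a longitudinal study by the maximized likelihood of a marginal mixed model containing that covariate and its interactions with time. For $n$ subjects, $m$ time points and signals of size $n^{-\kappa}$ per time point, the existing sure screening bound requires $\kappa<1/2$ and deteriorates as $m$ grows. We prove that in balanced designs the error exponent is of order $mn^{1-2\kappa}$, so that it grows with $m$. The variance components are estimated in every marginal model over their whole parameter space. For fixed covariates no regularity condition is needed, and the number of subjects may stay bounded. We also control the number of retained variables. For weak effects and every $0<\kappa<1$ we find the exact limit on the number $p$ of covariates: likelihood screening succeeds up to $\log p\sim\frac m2\{\theta-\log(1+\theta)\}$, where $\theta=cn^{1-2\kappa}$, and no procedure succeeds beyond it, even with known variance components. A second exact limit explains why adding random slopes can improve screening when the data have only a random intercept.
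\end{abstract}

\textbf{Keywords:} Likelihood ratio, linear mixed models, longitudinal data, minimax lower bound, sure screening property, variance components

\section{Introduction}

Omics studies often record far more covariates than can enter a joint regression. Sure independence screening \cite{FanLv} discards most of them on the basis of marginal fits, while keeping the relevant ones with high probability. Fan and Song \cite{FanSong} analysed screening by marginal likelihood, and Barut et al.\ \cite{Barut} allowed each marginal model to condition on variables known to matter. For repeated measurements there are methods based on estimating equations \cite{Xu} and on varying coefficients \cite{Cheng}.

Bratsberg, Ghosh and Thoresen \cite{BGT} proposed fitting, for each covariate, a linear mixed model with its main effect and its interactions with time, and ranking the maximized likelihoods. Suppose that each of $s$ active covariates raises the expected log-likelihood by at least a multiple of $mn^{-2\kappa}$, with $\kappa<1/2$. With its signs corrected, their main theorem bounds the probability of missing an active covariate by
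\begin{equation}\label{old}
s\exp\{-c_4n^{1-2\kappa}(k_nK_n)^{-2}\}+snr_1\exp(-r_0K_n^\alpha)+r_2\exp(-r_3n).
\end{equation}
Here $k_n$ is a Lipschitz constant and $K_n$ bounds the column sums of a subject's design matrix. Because of the intercept, $K_n\ge m$, so more measurements make the bound worse. The theorem does not limit the number of retained variables. Two of its ten conditions are also problematic. As printed, Condition A.6 makes the log-likelihood constant along time contrasts, along which it is strictly concave. Condition A.9, which handles the variance components, requires the estimate to fit the sample no better than the population value does.

More recently, Ghosh and Thoresen \cite{GT} proved sure screening and size bounds for a robust procedure in mixed models, in the regime $\log p=O(N^\tau)$, where $\tau<1$ and $N$ is the total number of observations. They screen one coefficient per covariate, after whitening the data with a proxy for the covariance. In the Gaussian sequence model with known noise level, Butucea et al.\ \cite{BMNT} showed that selecting groups of size $m$ requires squared signal of order $\log p+\sqrt{m\log p}$; see \cite{Gao} for sharp constants with a fixed group size. Finite-sample results for mixed models include concentration of variance component estimates \cite{DE} and inference that is uniform near the boundary \cite{EB}. These results do not cover the likelihoods ranked in \cite{BGT}. Each of those comes from a misspecified model with its own variance estimates, has $m$ free coefficients with $m$ possibly larger than $n$, and must be controlled at probabilities as small as $1/p$.

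We study the procedure of \cite{BGT} without modifying it. Theorem~\ref{sure} replaces the exponent in \eqref{old} by $mn^{1-2\kappa}$ in balanced designs, and Theorem~\ref{size} bounds the model size. Together they allow $\log p$ to be proportional to $N=nm$. Theorem~\ref{exact} gives the largest possible $\log p$ with its constant, including for $1/2\le\kappa<1$, where the individual coefficients are no larger in order than their standard errors. Theorem~\ref{price} gives the exact cost of the choice of random effects. Theorem~\ref{general} improves \eqref{old} for general random effects designs and heavier tails.

The main tool is an exponential moment bound for the fully maximized likelihood ratio (Lemma~\ref{wilks}). Summing moments of likelihood ratios over a net is a classical method \cite{BC,WS}, and it extends to misspecified models under convexity conditions \cite{KV}. The new points are an inequality that supplies the required condition for mixed models, and a leverage bound showing that $m$ time interactions cannot overfit the random effects. Together they preserve the chi-square large deviation rate.

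\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for a determinant or a cardinality, and $\preceq$ for the semidefinite order. Also $\|u\|_V^2=u^TV^{-1}u$ and $\psi(x)=x-\log(1+x)$.

\section{Models and Methods}

Subject $i=1,\dots,n$ has a response $y_i\in\mathbb R^m$ and covariates $x_{i1},\dots,x_{ip}\in\mathbb R^m$. With time coded by dummy variables, the main effect and interactions of covariate $k$ span the columns of $Z_{ik}=\operatorname{diag}(x_{ik})$. The model is
\begin{equation}\label{model}
y_i=\tau^*+\sum_{k\in\cB}Z_{ik}\zeta_k^*+Qb_i+\epsilon_i,\qquad b_i\sim\mathcal N(0,G_*),\quad \epsilon_i\sim\mathcal N(0,\sigma_*^2I),
\end{equation}
where $\tau^*,\zeta_k^*\in\mathbb R^m$, $s=|\cB|\ge1$, and the $b_i$ and $\epsilon_i$ are independent of each other and of the covariates. Until Theorem~\ref{general} the design is balanced: all subjects share the $m\times q$ matrix $Q$, of rank $1\le q<m$. The error covariance $V_*=QG_*Q^T+\sigma_*^2I$ belongs to
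\[
\cV=\{QGQ^T+\sigma^2I:\ G\succeq0,\ \sigma^2>0\}.
\]
The matrix $G_*$ may be singular or arbitrarily large. We treat two kinds of covariates.
\begin{itemize}
\item[(F)] The covariates are arbitrary fixed numbers. This covers any random design after conditioning.
\item[(G)] The vectors $(x_{i1},\dots,x_{ip})$ are i.i.d.\ Gaussian, with arbitrary and possibly singular covariance.
\end{itemize}
No coordinate of a covariate is constant across subjects. A \emph{baseline} covariate is one for which $x_{ik}$ is a multiple of $1_m$.

\subsection{Likelihood screening}

Let $\widehat L_k$ be the supremum, over $\tau,\zeta\in\mathbb R^m$ and $V\in\cV$, of the average log-likelihood of the model $y_i\sim\mathcal N(\tau+Z_{ik}\zeta,V)$. Let $\widehat L_0$ be the same supremum in the reference model $\zeta=0$, and put $\widehat L_k^R=\widehat L_k-\widehat L_0$. Following \cite{BGT}, we retain either
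\[
\hB_\nu=\{k:\widehat L_k^R\ge\nu\},
\]
or the set $\hB^{D}$ of the $D$ covariates with the largest $\widehat L_k$.

It is convenient to remove $\tau$. Replace the subjects, in both responses and covariates, by $n_0=n-1$ orthonormal contrasts between them. The new data follow \eqref{model} with $\tau^*=0$, and under (G) they are i.i.d.\ and centred. Define
\[
d_k(V)=n_0\log|V|+\min_\zeta\sum_{i\le n_0}\|y_i-Z_{ik}\zeta\|_V^2,
\]
with $\zeta=0$ for $k=0$. Rescaling $V$ by $n_0/n$ shows that
\begin{equation}\label{dev}
2n_0\widehat L_k^R=\inf_{\cV}d_0-\inf_{\cV}d_k.
\end{equation}
From now on $i$ indexes the contrasts, unless stated otherwise.

Let $P$ be the orthogonal projection onto the columns of $Q$. The linear span $\cA$ of $\cV$ consists of the symmetric matrices $\omega(I-P)+PAP$, and has dimension $h=1+q(q+1)/2$. Under (G) put $S=\Var(y_i)$. Under (F) put $\mu_i=\E y_i$, and let $S$ be $V_*$ plus the Frobenius projection of $n_0^{-1}\sum_i\mu_i\mu_i^T$ onto $\cA$. In both cases the population covariance of the reference model is
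\[
\bar V=\arg\min_{V\in\cV}\{\log|V|+\tr(V^{-1}S)\}.
\]
The marginal signal is
\[
\lambda_k=\max_\zeta\frac1{n_0}\sum_i\E\{\|y_i\|_{\bar V}^2-\|y_i-Z_{ik}\zeta\|_{\bar V}^2\},\qquad \lambda=\min_{k\in\cB}\lambda_k.
\]
Thus $\lambda_k/2$ is the population likelihood ratio $L_k^R$ of \cite{BGT} evaluated at $V=\bar V$, and the signal level used there is $\lambda\ge cmn^{-2\kappa}$. With $\bar\zeta_k$ the maximizer and $v_{ik}=\bar V^{-1/2}Z_{ik}\bar\zeta_k$, set
\[
\widetilde S=\bar V^{-1/2}S\bar V^{-1/2},\qquad \rho=\|\widetilde S\|,\qquad \rho_*=\max\Big\{\rho,\max_{k\in\cB}\|\Var(v_{ik})\|\Big\},\qquad \Gamma=h\log(500N).
\]
The number $\rho$ measures how far the omitted covariates move the covariance of the response away from $\cV$.

\subsection{Sure screening properties}

We begin at the population level. Let $\cK=\{\bar V^{1/2}V^{-1}\bar V^{1/2}:V\in\cV\}$, a cone in $\cA$. All proofs are in Appendix B.

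\begin{proposition}\label{pop}
The minimizer $\bar V$ exists and is unique, and the following hold.
\begin{itemize}
\item[(a)] $\tr\widetilde S=m$, and $\tr\{\widetilde Sf(K)\}\ge\tr f(K)$ for every $K\in\cK$ and every concave nondecreasing $f$ on $(0,\infty)$.
\item[(b)] $\bar V\succeq V_*$. If $S\preceq(1+\gamma)V_*$, then $\bar V\preceq(1+2\gamma)V_*$.
\item[(c)] $1\le\rho\le\rho_*\le m$. Under (F), $\rho_*=\rho\le m/(m-q)\le q+1$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{sure}
Assume (F) or (G), and $n_0\ge48h\rho$. If $0<\eps<1/2$ and $\nu\le(1-2\eps)\lambda/2$, then
\[
\Pr(\cB\subset\hB_\nu)\ge1-s\exp\Big(-\frac{\eps^2n_0\lambda}{49\rho_*}\Big)-\exp\Big(\Gamma-\frac{\eps n_0\lambda}{4\rho}\Big).
\]
\end{theorem}

For $\lambda\ge cmn^{-2\kappa}$ the exponent is of order $mn^{1-2\kappa}/\rho_*$. Under (F), the denominator is at most $q+1$, whatever the covariates and coefficients. Under (G), the exponent is always at least of order $n^{1-2\kappa}$, and $\rho_*$ is often bounded in $m$. For instance, mutually independent covariates with $\|\Var(x_{ik})\|\le C_0$ give $\bar\zeta_k=\zeta_k^*$ and
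\[
\rho_*\le1+C_0\sum_{k\in\cB}\|\zeta_k^*\|_\infty^2/\sigma_*^2.
\]
This includes the autoregressive covariates in Example 2 of \cite{BGT}.

To count the retained variables we need a measure $\delta_k$ of association with the response. Under (G), let $\delta_k=\log|S|-\log|\Var(y_i\mid x_{ik})|$, which is twice the mutual information. Under (F), let $\mathcal E_k$ be the smallest subspace of $\mathbb R^{n_0m}$ that contains the columns of the stacked $Z_{ik}$ and is invariant under $I_{n_0}\otimes V$ for all $V\in\cV$. Let $\mu^+$ be the orthogonal projection of the stacked $\mu_i$ onto $\mathcal E_k$, and put $\delta_k=n_0^{-1}\sum_i\|\mu_i^+\|_{V_*}^2$. For a baseline covariate, $\mu^+$ is just the least squares fit of $\mu$ on that covariate.

\begin{theorem}\label{size}
Assume (F) or (G), and $n_0\ge48h\rho$. For every $\nu>0$,
\[
\E|\hB_\nu|\le\Big|\Big\{k:\delta_k>\frac{\nu}{4\rho}\Big\}\Big|+p\exp\Big(\frac\Gamma2+\frac m4-\frac{n_0\nu}{8\rho}\Big).
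\]
Under (G) the first term is at most $2\Lambda m\max(1,4\rho/\nu)$. Here $\Lambda$ is the largest eigenvalue of the joint covariance of the covariates, after each $x_{ik}$ has been reduced to a vector with identity covariance.
\end{theorem}

Take $\kappa<1/2$, $\lambda\ge cmn^{-2\kappa}$ and $\nu=cmn^{-2\kappa}/4$, with $q$ and $\rho_*$ bounded. There are then constants $c'>0$ and $n_*$ such that the miss probability and the last term above both vanish as $N\to\infty$, provided that $n\ge n_*$ and
\[
\log p\le c'Nn^{-2\kappa}.
\]
In particular $n$ can be fixed while $\log p$ grows linearly in $m$. Under (G) the model size is $O\{\Lambda(m+n^{2\kappa})\}$, which for fixed $m$ has the order found in \cite{FanSong} for independent responses.

We now determine the constant. Fix $q$, $c>0$, $A_0>0$ and $0<\kappa<1$, and let $n\to\infty$ with $m\le n^{A_0}$. Define
\[
\theta_n=cn^{1-2\kappa},\qquad J_n=\frac m2\psi(\theta_n),\qquad \gamma_n=\frac{\min(1,\theta_n)}{\log n}.
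\]
For any given sequence of $Q$ and $V_*$, let $\mathcal C_n$ be the class of models \eqref{model} in which
\begin{equation}\label{class}
s\le N,\qquad \lambda\ge cmn^{-2\kappa},\qquad S\preceq(1+\gamma_n)V_*,
\end{equation}
and in which every inactive covariate has $\delta_k=0$ under (G), or $n\delta_k\le J_n/\log n$ under (F). The last inequality in \eqref{class} says that the active covariates together explain a small part of the variance.

\begin{theorem}\label{exact}
Suppose that $J_n/\log n\to\infty$, which is automatic for $\kappa<1/2$. Fix $0<\eps<1$.
\begin{itemize}
\item[(i)] If $\log(p/D)\le(1-\eps)J_n$, then $\Pr(\cB\subset\hB^D)\to1$, uniformly over the models in $\mathcal C_n$ with $s\le D$.
\item[(ii)] Suppose that $\max_jP_{jj}$ is bounded away from one. If $\log(p/D)\ge(1+\eps)J_n$, then every rule $\hB$ that returns at most $D$ covariates satisfies $\inf\Pr(\cB\subset\hB)\to0$, where the infimum is over the models in $\mathcal C_n$ with $s=1$. The rule may be randomized and may use $V_*$.
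\end{itemize}
\end{theorem}

The leverage condition holds for a random intercept, and for a random intercept and slope at $m\ge3$ equally spaced times. Thus estimating the variance components $p$ times costs nothing to first order. When the active covariates explain a substantial part of the variance, the choice of $Q$ does matter.

\begin{theorem}\label{price}
Fix $m$ and $Q$. Assume (G) with baseline covariates, the inactive ones being i.i.d.\ $\mathcal N(0,1)$ and independent of the active ones. Let $s\le\min(D,N)$, $\lambda\to0$ and $n\lambda/\log n\to\infty$. For fixed $0<\eps<1$,
\[
\Pr(\cB\subset\hB^D)\to\begin{cases}1&\text{if }\log(p/D)\le(1-\eps)\,n\lambda/(2\rho),\\0&\text{if }\log(p/D)\ge(1+\eps)\,n\lambda/(2\rho).\end{cases}
\]
\end{theorem}

For a baseline covariate, $\lambda_k=c_k^T\bar V^{-1}c_k$, where $c_k$ is the covariance of $y_i$ with the standardized covariate. Since $S\preceq\rho\bar V$,
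\begin{equation}\label{best}
\lambda/\rho\le\min_{k\in\cB}c_k^TS^{-1}c_k,
\end{equation}
with equality if $S\in\cV$. The right side does not depend on the working $Q$. A working $Q$ is therefore optimal if its columns span the true random effects \emph{and} the active trajectories $\zeta_k^*$.

Finally, we return to the general model of \cite{BGT}. There $Q$ may be random, the covariance $V(\eta)$ has any smooth parametrization, and the conditioning matrix $Z_C$ is arbitrary. The definition of $\lambda$ and the two conditions are in Appendix A.

\begin{theorem}\label{general}
Under Conditions C.1 and C.2, with tail index $\alpha\in(0,2]$, every $\nu\le\lambda/4$ satisfies
\[
\Pr(\cB\subset\hB_\nu)\ge1-C_1s\exp\big[-c_1\min\{n\lambda,(n^2\lambda)^{\alpha/4}\}\big].
\]
The positive constants $C_1,c_1$ depend only on the constants in the conditions.
\end{theorem}

For fixed $m$ and $\kappa<1/2$ the exponent is $n^{\min\{1-2\kappa,(1-\kappa)\alpha/2\}}$. With the same tail index and $k_n\ge1$, the best choice of $K_n$ in \eqref{old} gives at most $n^{(1-2\kappa)\alpha/(\alpha+2)}$, a strictly smaller power.

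\section{Numerical results}

The values in this section are calculated from the formulas above. We have not run simulations.

\subsection{Threshold value}

The list size recommended in \cite{BGT} is the effective sample size, which is at most $N$. Since $\log N=o(J_n)$, all list sizes $s\le D\le N$ have the same limit to first order, and $D=s$ recovers $\cB$ exactly. The limiting value of $\log p$ is
\[
J_n\sim\begin{cases}\frac c2\,mn^{1-2\kappa},&\kappa<1/2,\\[2pt] \frac m2\{c-\log(1+c)\},&\kappa=1/2,\\[2pt] \frac{c^2}4\,mn^{2-4\kappa},&1/2<\kappa<1.\end{cases}
\]
For example, $m=n^2$ and $\kappa=2/3$ allow $\log p$ of order $n^{4/3}$, although each coefficient is too small to be detected alone.

\subsection{Random intercept or random slope}

Example 1 of \cite{BGT} has times $t=(0,1,2,3)^T$ and independent baseline covariates of variance $0.16$. The five active trajectories are $1_4$, three copies of $1_4+t/2$, and $t/2$. We take both the random intercept and the error to have variance $0.01$, and use dummy coded marginal fits. On the orthonormal vectors $1_4/2$ and $(t-1.5\cdot1_4)/\sqrt5$, the matrix $S$ has diagonal entries $6.93$ and $0.81$ and off-diagonal entry $2.147$. On their orthogonal complement it equals $0.01I$. This gives:
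\begin{center}
\begin{tabular}{lccc}\hline
Working random effects&$\rho$&$\lambda$&$\lambda/\rho$\\\hline
Intercept (the true structure)&3.79&0.092&0.024\\
Intercept and slope&1&0.284&0.284\\\hline
\end{tabular}
\end{center}
The second choice attains \eqref{best} and improves $\lambda/\rho$ more than elevenfold. Under the first choice, the weakest covariate is the pure main effect. Both facts agree with the simulations in \cite{BGT}, where the advantage of random slopes is attributed to the variation caused by omitted interactions. Theorem~\ref{price} quantifies that explanation, although it is asymptotic and these numbers are only illustrative.

\section{Discussion}

In balanced designs, repeated measurements increase the dimension that likelihood screening can handle, and for weak effects the method attains the information limit. The Gaussian errors and the common matrix $Q$ are used in an essential way. For unbalanced designs we have only Theorem~\ref{general}, which gives neither the gain in $m$ nor a size bound. Its curvature condition involves the variance parameters, so it replaces Condition A.9 of \cite{BGT} and is not implied by the remaining conditions there. We have not determined the minimax limit for strong joint effects, where iterative methods may do better. Like all marginal screening results, ours concern active covariates that have a marginal signal.

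\appendix
\section{Regularity conditions for the general model}

These conditions are used only in Theorem~\ref{general}. The $n$ original subjects are i.i.d.\ copies of $(y,Q,Z_C,Z_1,\dots,Z_p)$, where $Z_C$ includes the intercept. Marginal model $k$ is $\mathcal N(Z_C\tau+Z_k\zeta,V(\eta))$. The coefficients are unrestricted and $\eta$ ranges over a compact convex set $\mathcal H$. Write $l_0(\vartheta)$, with $\vartheta=(\tau,\eta)$, for one subject's log-likelihood at $\zeta=0$.

\begin{itemize}
\item[\textit{C.1}] There are $\bar\vartheta=(\bar\tau,\bar\eta)$ and $K_0>0$ such that $\E l_0(\bar\vartheta)-\E l_0(\vartheta)\ge K_0\|\vartheta-\bar\vartheta\|^2$ for all $\vartheta$. The point $\bar\eta$ may lie on the boundary.
\end{itemize}
Put $\bar V=V(\bar\eta)$ and $r=\bar V^{-1/2}(y-Z_C\bar\tau)$. The designs $\bar V^{-1/2}[Z_C,Z_k]$ are assumed square integrable. Let $v_k$ be the $L^2$ projection of $r$ onto the random vectors $\bar V^{-1/2}(Z_C\tau+Z_k\zeta)$. Set $\lambda_k=\E\|v_k\|^2$ and $\lambda=\min_{\cB}\lambda_k>0$. Again $\lambda_k=2L_k^R$ at $V=\bar V$.
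\begin{itemize}
\item[\textit{C.2}] The function $l_0$ is three times continuously differentiable. Its partial derivatives of orders one to three at the points $(\bar\tau,\eta)$, $\eta\in\mathcal H$, are bounded in absolute value by a random variable $F_0$. Each $\xi$ among $F_0^{1/2}$, $\|r\|$ and $\|v_k\|/\sqrt{\lambda_k}$, $k\in\cB$, satisfies $\Pr(\xi>t)\le2\exp\{-(t/M)^\alpha\}$ for all $t>0$.
\end{itemize}
The constants of the conditions are $\alpha$, $M$, $K_0$, the dimension of $\vartheta$ and the diameter of $\mathcal H$.

\section{Proofs}

An $m\times m$ matrix acts on stacked vectors in $\mathbb R^{n_0m}$ one subject at a time. Let $r$, $v_k$ and $Z$ stack $r_i=\bar V^{-1/2}y_i$, $v_{ik}$ and $\bar V^{-1/2}Z_{ik}$, respectively. For $K\in\cK$ define
\[
T_k(K)=r^TKZ(Z^TKZ)^{-1}Z^TKr,\qquad \Xi_k(K)=r^T(I-K)r+n_0\log|K|+T_k(K),
\]
with $T_0=0$. Put $\Xi_k=\sup_{\cK}\Xi_k(K)=d_k^{\,0}-\inf_\cV d_k$, where $d_k^{\,0}=d_0(\bar V)$ is the same for all $k$. By \eqref{dev},
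\begin{equation}\label{xi}
2n_0\widehat L_k^R=\Xi_k-\Xi_0,\qquad \Xi_0\ge0.
\end{equation}
In particular, covariates are ranked by $\Xi_k$. Let $\Pi_k$ project orthogonally onto the $m$ columns of $Z$, and put $U_k=2v_k^Tr-\|v_k\|^2$. Since $\Pi_kv_k=v_k$,
\begin{equation}\label{lower}
\Xi_k\ge T_k(I)=U_k+\|\Pi_k(r-v_k)\|^2.
\end{equation}

\subsection{Proof of Proposition \ref{pop}}

Let $w=\tr\{(I-P)S\}/(m-q)$. Let $\beta_1,\dots,\beta_q$ be the eigenvalues of $PSP$ on the range of $P$, with orthonormal eigenvectors $e_j$. Since $S\succeq V_*$, both $w$ and the $\beta_j$ are at least $\sigma_*^2$. Hence
\begin{equation}\label{root}
(m-q)(w-\bar\sigma^2)=\sum_j(\bar\sigma^2-\beta_j)_+
\end{equation}
has a unique solution $\bar\sigma^2\in[\sigma_*^2,w]$. Define
\[
\bar V=\bar\sigma^2(I-P)+\sum_j\max(\beta_j,\bar\sigma^2)e_je_j^T\in\cV.
\]
We verify (a) for this matrix, and then that it is the minimizer. Equation \eqref{root} gives $\tr\widetilde S=m$. Let $K\in\cK$ correspond to $V$, with residual variance $\sigma^2$. Then $K$ equals $\omega=\bar\sigma^2/\sigma^2$ on the range of $I-P$. If $\beta_j<\bar\sigma^2$, then $e_j^TKe_j=\bar\sigma^2e_j^TV^{-1}e_j\le\omega$. For these $j$, Jensen's inequality gives $e_j^Tf(K)e_j\le f(\omega)$. Thus, by \eqref{root},
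\[
\tr\{(\widetilde S-I)f(K)\}=(m-q)\Big(\frac w{\bar\sigma^2}-1\Big)f(\omega)-\sum_j\Big(1-\frac{\beta_j}{\bar\sigma^2}\Big)_+e_j^Tf(K)e_j\ge0.
\]
Taking $f(x)=x$ gives $\tr(\widetilde SK)-\log|K|\ge\tr K-\log|K|\ge m$, with equality throughout only at $K=I$. So $\bar V$ is the unique minimizer.

For (b), use $\sigma_*^2\le\bar\sigma^2\le w$ and $PSP\preceq P\bar VP\preceq PSP+(\bar\sigma^2-\sigma_*^2)P$, and note that $w\le(1+\gamma)\sigma_*^2$ under the extra hypothesis. For (c), $\tr\widetilde S=m$ gives $1\le\rho\le m$, and $\|\Var(v_{ik})\|\le\lambda_k\le m$. Under (F), $v_{ik}$ is nonrandom and $S\in\cA$, so $\rho=w/\bar\sigma^2$. This is at most $m/(m-q)$ by \eqref{root}. \hfill$\square$

\subsection{Two lemmas}

\begin{lemma}\label{wilks}
Let $0<a<1$ and $n_0a(1-a)\ge12h\rho$. Then $\log\E\exp\{a\Xi_0/(2\rho)\}\le\Gamma$. Under (F), or under (G) with $\delta_k=0$,
\begin{equation}\label{mgf}
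\log\E\exp\Big(\frac{a\Xi_k}{2\rho}\Big)\le\Gamma+\frac m2\log\frac1{1-a}+\frac{2(q+1)\rho ma}{n_0(1-a)}+\frac{n_0\delta_k}{2(1-a)}.
\end{equation}
\end{lemma}

\textbf{Proof:} Under (G) with $\delta_k=0$ we condition on covariate $k$, which is independent of the response. In all cases the $r_i$ are then independent $\mathcal N(\tilde\mu_i,\Sigma)$ with $\Sigma\preceq\widetilde S\preceq\rho I$. Under (G), $\tilde\mu_i=0$ and $\Sigma=\widetilde S$. Under (F), $\tilde\mu_i=\bar V^{-1/2}\mu_i$ and $\Sigma=\bar V^{-1/2}V_*\bar V^{-1/2}\in\cA$. Put
\[
b=a/\rho,\qquad f(x)=1-a+ax,\qquad \varphi(x)=\log f(x)-a\log x\ge0.
\]
In Steps 1 to 3, $K\in\cK$ is fixed.

\emph{Step 1: the reference model.} Let $H=b(I-K)\prec\rho^{-1}I$. We first claim that
\begin{equation}\label{dom}
\log\E e^{r^THr/2}\le-\frac{n_0}2\log|I-\widetilde SH|.
\end{equation}
Under (G) this is an equality. Under (F), put $\Omega=\widetilde S-\Sigma\succeq0$ and $H'=H(I-\Sigma H)^{-1}\in\cA$. By the definition of $S$, the left side equals $\frac{n_0}2\{-\log|I-\Sigma H|+\tr(\Omega H')\}$. For $0\le t\le1$,
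\[
|I-t\Omega H'|\,|I-\Sigma H|=|I-(\Sigma+t\Omega)H|>0.
\]
So the eigenvalues of $\Omega H'$, which are real, are less than one. Hence $\tr(\Omega H')\le-\log|I-\Omega H'|$, which proves \eqref{dom}.

Next, $A=(\widetilde S/\rho)^{1/2}$ is a contraction, and $g(x)=-\log(1-x)$ is convex with $g(0)=0$. Jensen's inequality, applied at each eigenvector of $A(\rho H)A$, gives $\tr g(A\rho HA)\le\tr\{Ag(\rho H)A\}$. As $g(\rho H)=-\log f(K)$, Proposition~\ref{pop}(a) yields
\[
-\log|I-\widetilde SH|\le-\rho^{-1}\tr\{\widetilde S\log f(K)\}\le-\rho^{-1}\tr\log f(K).
\]
Therefore
\begin{equation}\label{step1}
\log\E e^{b\Xi_0(K)/2}\le-\frac{n_0}{2\rho}\tr\varphi(K).
\end{equation}

\emph{Step 2: adding the covariate.} Tilt the law of $r$ by $e^{b\Xi_0(K)/2}$, and write $\E'$ for the new expectation. Under the tilted law, $r$ is Gaussian with precision
\[
\Theta=\Sigma^{-1}-bI+bK\succeq f(K)/\rho
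\]
and mean $\mu'=\Theta^{-1}\Sigma^{-1}\tilde\mu$. Let $W$ have orthonormal columns spanning those of $K^{1/2}Z$, so that $T_k(K)=\|W^TK^{1/2}r\|^2$. Gaussian integration gives
\[
\log\E'e^{bT_k(K)/2}=-\tfrac12\log|I-C|+\tfrac12\sup_x\big\{b\|W^TK^{1/2}x\|^2-(x-\mu')^T\Theta(x-\mu')\big\},
\]
where $C=bW^TK^{1/2}\Theta^{-1}K^{1/2}W$. The integral is finite because $I-C\succeq(1-a)W^Tf(K)^{-1}W\succ0$. Jensen's inequality, applied at the eigenvectors of $W^Tf(K)^{-1}W$, also gives
\[
-\log|I-C|\le m\log\frac1{1-a}+\tr\{W^T\log f(K)\,W\}.
\]
Under (G) the supremum is zero. Under (F), let $x^+$ denote the projection of $x$ onto $\mathcal E_k$. This projection commutes with every matrix in $\cA$, and $\mathcal E_k$ contains the columns of $W$. Hence $\|W^TK^{1/2}x\|^2\le x^{+T}Kx^+$, and
\[
(x-\mu')^T\Theta(x-\mu')\ge x^{+T}\Theta x^+-2x^{+T}\Sigma^{-1}\tilde\mu^+.
\]
Since $\Theta-bK\succeq(1-a)\Sigma^{-1}$, the supremum is at most $\tilde\mu^{+T}\Sigma^{-1}\tilde\mu^+/(1-a)=n_0\delta_k/(1-a)$.

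\emph{Step 3: leverage.} We claim that $\tr(W^TPW)\le q$, for every $m$ and every covariate. Let $X$ stack the $Z_{ik}$, and let $K$ correspond to $V$, with residual variance $\sigma^2$. Put
\[
A_1=X^T(I-P)X,\qquad B_1=\sigma^2X^TPV^{-1}PX\preceq B_2=X^TPX.
\]
Then
\[
\tr(W^TPW)=m-\tr\{(A_1+B_1)^{-1}A_1\}\le m-\tr\{(A_1+B_2)^{-1}A_1\}=\tr\{(X^TX)^{-1}B_2\}.
\]
The matrix $X^TX$ is diagonal and $(B_2)_{jj}=P_{jj}(X^TX)_{jj}$. The last trace is therefore $\tr P=q$, as claimed.

Let $K$ have eigenvalue $\omega$ on the range of $I-P$, and eigenvalues $w_1,\dots,w_q$ on the range of $P$. With $\log_+=\max(\log,0)$, the claim gives
\begin{equation}\label{lev}
\tr\{W^T\log f(K)\,W\}\le m\log_+f(\omega)+q\max_j\log_+f(w_j).
\end{equation}
Set $u=2(q+1)\rho/n_0$. Since $h\ge q+1$, we have $u\le a(1-a)/6$. Thus $a'=a/(1-u)<1$, and concavity of the logarithm gives
\[
\log f(x)\ge a'\log x-a'\log\frac{a'}a-(1-a')\log\frac{1-a'}{1-a}\ge a'\log x-\frac{(a'-a)^2}{a(1-a)}.
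\]
Multiplying by $1-u\ge1/2$ and rearranging, we obtain
\[
\log_+f(x)\le\frac{\varphi(x)}u+\frac{2au}{1-a}.
\]
As $m\le(q+1)(m-q)$, half of the right side of \eqref{lev} is at most
\[
\frac{n_0}{4\rho}\tr\varphi(K)+\frac{mau}{1-a}+\frac q6.
\]
The function $t\mapsto\varphi(e^t)$ vanishes at zero together with its derivative. Its second derivative is $a(1-a)e^t/f(e^t)^2\ge a(1-a)e^{-|t|}$. Hence $\varphi(e^t)\ge a(1-a)(|t|-1)_+$. Let $R_k$ be the sum of the last three terms of \eqref{mgf}, and let $R_0=0$. Combining these bounds with \eqref{step1} and Step 2, we have, for $k=0$ as well,
\begin{equation}\label{fixedK}
\log\E e^{b\Xi_k(K)/2}\le R_k+\frac q6-3h(\|\log K\|-1)_+.
\end{equation}

\emph{Step 4: maximizing over the variance components.} Take a maximal $1/N$-separated subset of $\cK$ in the Thompson metric $d(K,K')=\|\log(K^{-1/2}K'K^{-1/2})\|$. Multiply its elements by $e^{-1/N}$, and call the result $\mathcal G$. For each $K\in\cK$ there is $K'\in\mathcal G$ with $e^{-2/N}K\preceq K'\preceq K$. From
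\[
\Xi_k(K)=\|r\|^2-\min_\zeta(r-Z\zeta)^TK(r-Z\zeta)+n_0\log|K|
\]
we get $\Xi_k(K)\le\Xi_k(K')+2$.

If $\|\log K\|$ and $\|\log K'\|$ are at most $j$, then $d(K,K')\le e^j\|K-K'\|$. The elements of $\mathcal G$ with $\|\log K\|\le j$ are thus $e^{-j}/N$-separated in a ball of radius $e^j$ of the $h$-dimensional space $\cA$. By volume comparison there are at most $(3Ne^{2j})^h$ of them. Summing \eqref{fixedK} over $\mathcal G$ gives
\[
\E e^{b\Xi_k/2}\le e^{R_k+1+q/6}\sum_{j\ge2}(3Ne^{2j})^he^{-3h(j-2)}\le2e^{R_k+1+q/6}(3e^4N)^h\le e^{R_k}(500N)^h.
\]
\hfill$\square$

\begin{lemma}\label{act}
Let $\rho_k=\max\{\rho,\|\Var(v_{ik})\|\}\le\max(\rho,\lambda_k)$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
U_k\ge n_0\lambda_k-6\sqrt{n_0\lambda_k\rho_kt}-6\rho_kt.
\]
\end{lemma}

\textbf{Proof:} The definition of $\bar\zeta_k$ gives $\E U_k=\E\|v_k\|^2=n_0\lambda_k$. Under (F), $U_k$ is Gaussian with variance at most $4n_0\lambda_k$, by Proposition~\ref{pop}(b), and the bound follows.

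Under (G), write $v_{ik}=Bg_i$ and $r_i=Cg_i$ with $g_i$ standard Gaussian. Then $U_k=\sum_ig_i^TAg_i$ with $A=B^TC+C^TB-B^TB$. We have $\|B\|_F^2=\lambda_k$ and $\|B\|^2,\|C\|^2\le\rho_k$, so $\|A\|_F\le3\sqrt{\lambda_k\rho_k}$ and $\|A\|\le3\rho_k$. It remains to apply the standard bound \cite[Chapter 2]{BLM}
\begin{equation}\label{quad}
\Pr\{g^TAg\le\tr A-2\|A\|_F\sqrt t-2\|A\|t\}\le e^{-t},
\end{equation}
valid for symmetric $A$, to the matrix $I_{n_0}\otimes A$. \hfill$\square$

\subsection{Proofs of Theorems \ref{sure} and \ref{size}}

Lemma~\ref{act} with $t=\eps^2n_0\lambda/(49\rho_*)$ shows that each $k\in\cB$ has $U_k\ge(1-\eps)n_0\lambda$ with probability at least $1-e^{-t}$. Lemma~\ref{wilks} with $a=1/2$ gives $\Pr(\Xi_0>\eps n_0\lambda)\le\exp\{\Gamma-\eps n_0\lambda/(4\rho)\}$. Theorem~\ref{sure} now follows from \eqref{xi} and \eqref{lower}.

For Theorem~\ref{size}, note that $k\in\hB_\nu$ implies $\Xi_k\ge2n_0\nu$. We claim that
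\begin{equation}\label{fp}
\Pr(\Xi_k\ge2n_0\nu)^2\le\exp\{\Gamma+m/2+n_0\delta_k-n_0\nu/(2\rho)\}.
\end{equation}
Under (F) this holds even without the square, by \eqref{mgf} with $a=1/2$, since $\frac12\log2+\frac1{24}<\frac12$. Under (G), let $\pi_j$ be the canonical correlations of $x_{ik}$ and $y_i$, so that $e^{\delta_k}=\prod_j(1-\pi_j^2)^{-1}$. This product is also the second moment of the density of $(x_{ik},y_i)$ with respect to the product of its marginals, computed under that product. Lemma~\ref{wilks} applies under the product law, which has the same $S$ and $\bar V$. The Cauchy--Schwarz inequality then gives \eqref{fp}. Summing over the $k$ with $\delta_k\le\nu/(4\rho)$ proves the first assertion.

Under (G), let $z$ stack the reduced covariates $z_k$, and let $f_k=\|\mathrm{Cov}(z_k,S^{-1/2}y_i)\|_F^2=\sum_j\pi_j^2$. The conditional mean of $S^{-1/2}y_i$ is $Bz$ for some matrix $B$. Thus
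\[
\sum_kf_k=\|\Var(z)B^T\|_F^2\le\Lambda\tr\{B\Var(z)B^T\}\le\Lambda m.
\]
If $f_k\le1/2$, then $\delta_k\le2f_k$. So $\delta_k>\nu/(4\rho)$ forces $f_k>\frac12\min\{1,\nu/(4\rho)\}$, which gives the count. \hfill$\square$

\subsection{Proof of Theorem \ref{exact}}

We drop the subscript $n$ from $\theta$, $J$ and $\gamma$, and let $\eps'>0$ be small relative to $\eps$. The function $\psi$ is increasing on $[0,\infty)$ and $\psi(x)/x^2$ is decreasing there, so
\begin{equation}\label{psi}
\psi(tx)\le\max(1,t^2)\psi(x)\qquad(t,x\ge0).
\end{equation}
Also $J\le\frac m2\min(\theta,\theta^2/2)$. If $\kappa<1/2$, then $J\sim m\theta/2$. If $\kappa\ge1/2$, then $\theta$ is bounded, $J\asymp m\theta^2$ and $m\to\infty$.

\emph{Part (i).} All bounds below are uniform over the class. Proposition~\ref{pop}(b) gives $\rho\le1+\gamma$ and $\bar V\preceq(1+2\gamma)V_*$. Let $t=\log(sn)=O(\log n)$, so that both $t$ and $\sqrt{mt}$ are $o(m\theta)$. For $k\in\cB$,
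\[
\frac{\rho_kt}{n_0\lambda_k}\le\max\Big\{\frac{\rho t}{n_0\lambda},\frac t{n_0}\Big\}\to0.
\]
By Lemma~\ref{act}, $\min_\cB U_k\ge(1-o(1))m\theta$ with probability at least $1-1/n$.

Given all covariates, $r-v_k$ is Gaussian with covariance at least $(1+2\gamma)^{-1}I$. Therefore $\|\Pi_k(r-v_k)\|^2$ is stochastically at least $\chi_m^2/(1+2\gamma)$. By \eqref{quad}, \eqref{lower} and $\gamma=o(\min(1,\theta))$, with probability at least $1-2/n$,
\[
\min_{k\in\cB}\Xi_k\ge m+(1-o(1))m\theta>x:=\rho m(1+\theta'),\qquad\theta'=(1-\eps')\theta.
\]

For an inactive $k$, apply Markov's inequality and \eqref{mgf}. If $\kappa<1/2$, take $a=1-\eps'$. If $\kappa\ge1/2$, take $a=\theta'/(1+\theta')$, which is admissible because $n\theta\to\infty$. In both cases $a$ is bounded away from one. By \eqref{psi} in the second case,
\[
\frac{ax}{2\rho}-\frac m2\log\frac1{1-a}\ge\{(1-\eps')^2-o(1)\}J.
\]
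The other terms of \eqref{mgf} are $O(\log n+ma/n+J/\log n)=o(J)$. So $\Pr(\Xi_k\ge x)\le e^{-(1-\eps/2)J}$ for large $n$.

When all active covariates exceed $x$, a miss requires at least $D-s+1$ inactive covariates with $\Xi_k\ge x$. By Markov's inequality, this has probability at most
\begin{equation}\label{count}
\frac{pe^{-(1-\eps/2)J}}{D-s+1}\le\frac{D}{D-s+1}e^{-\eps J/2}\le se^{-\eps J/2}\to0.
\end{equation}

\emph{Part (ii).} We use the usual change of measure for strong converses (see, for example, \cite{SC}), and work with the $n$ original subjects. Let all covariate entries be i.i.d.\ $\mathcal N(0,1)$, and let $\tau^*=0$. Put $\theta'=(1+\eps')\theta$ and $\omega_j=(V_*^{-1})_{jj}$. The leverage condition gives $c_0\le\sigma_*^2\omega_j\le1$ for a constant $c_0>0$. Give a single active covariate the coefficients
\[
\zeta_j=g_j\sqrt{\theta'/(n\omega_j)},
\]
where $g_j=1$ if $\kappa<1/2$, and the $g_j$ are i.i.d.\ $\mathcal N(0,1)$ if $\kappa\ge1/2$.

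With probability tending to one, $\|g\|^2=(1+o(1))m$ and $\|\zeta\|_\infty^2/\sigma_*^2=O(n^{-2\kappa}\log n)=o(\gamma)$. In that case $S=V_*+\operatorname{diag}(\zeta_j^2)\preceq(1+\gamma)V_*$, and
\[
\lambda=\sum_j\zeta_j^2(\bar V^{-1})_{jj}\ge\frac{\theta'\|g\|^2}{n(1+2\gamma)}\ge cmn^{-2\kappa}.
\]
So the model lies in $\mathcal C_n$ with prior probability tending to one.

Let $\mathbf P_k$ be the law of the data when covariate $k$ is active, averaged over $g$. Let $\mathbf P_0$ be the law with no active covariate, and put $\ell_k=\log(d\mathbf P_k/d\mathbf P_0)$. By symmetry and $|\hB|\le D$, for every $x$,
\[
\frac1p\sum_k\mathbf P_k(k\in\hB)\le\mathbf P_1(\ell_1>x)+\frac{e^x}p\sum_k\mathbf P_0(k\in\hB)\le\mathbf P_1(\ell_1>x)+\frac{e^xD}p.
\]
Take $x=(1+\eps/2)J$. It suffices to show that $\ell_1\le\{(1+\eps')^2+o_P(1)\}J$ under $\mathbf P_1$.

If $\kappa<1/2$, then given the covariates $\ell_1\sim\mathcal N(\Delta/2,\Delta)$, with $\Delta=\sum_i\|Z_{i1}\zeta\|_{V_*}^2$. This is a sum of $n$ i.i.d.\ nonnegative Gaussian quadratic forms, and $\E\Delta=m\theta'$. Hence $\Var(\Delta)\le2(m\theta')^2/n$ and $\ell_1=(1+o_P(1))m\theta'/2$, as required.

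If $\kappa\ge1/2$, define
\[
R_{jl}=\frac{(V_*^{-1})_{jl}}{\sqrt{\omega_j\omega_l}},\qquad M_{jl}=\frac{R_{jl}}n\sum_i(x_{i1})_j(x_{i1})_l,
\]
and let $\mu_1',\dots,\mu_m'$ be the eigenvalues of $M$. We have $\tr R=m$ and $\|R\|\le1/c_0$, so $\E\|M-I\|_F^2\le2\|R\|_F^2/n=O(m/n)$. Given the covariates, the response whitened by $V_*$ has covariance $I+\theta'BB^T$ with $B^TB=M$. Thus, for i.i.d.\ standard normal $\xi_j$,
\[
\ell_1=\frac12\sum_j\{\theta'\mu_j'\xi_j^2-\log(1+\theta'\mu_j')\}.
\]
By \eqref{psi}, its conditional mean is at most
\[
\tfrac12\psi(\theta')(\sqrt m+\|M-I\|_F)^2\le\{(1+\eps')^2+o_P(1)\}J.
\]
Its conditional variance is $\theta'^2\|M\|_F^2/2=O_P(J)$. Since $J\to\infty$, Chebyshev's inequality completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{price}}

Put $J=n\lambda/(2\rho)$. As $\rho\le m$, we have $J/\log n\to\infty$. Lemma~\ref{act} with $t=\log(sn)$ gives $\min_\cB\Xi_k\ge(1-o(1))n\lambda$ with probability tending to one. For inactive $k$, Lemma~\ref{wilks} with $a=1-\eps/5$ gives
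\[
\Pr\{\Xi_k\ge(1-\eps/5)n\lambda\}\le e^{-(1-\eps/2)J}
\]
for large $n$. The first assertion follows as in \eqref{count}.

For the second, regard the $x_{ik}$ as scalars, and put
\[
\widehat S=\frac1{n_0}\sum_ir_ir_i^T,\qquad \widehat c_k=\frac{\sum_ix_{ik}r_i}{(n_0\sum_ix_{ik}^2)^{1/2}}.
\]
Then $T_k(K)=n_0\widehat c_k^{\,T}K\widehat c_k$. Choose $k\in\cB$ with $\lambda_k=\lambda$. Since $m$ is fixed and $\|\widetilde S\|\le m$,
\[
\|\widehat c_k\|^2=(1+o_P(1))\lambda,\qquad E:=\widehat S-\widehat c_k\widehat c_k^{\,T}-\widetilde S=O_P(n^{-1/2}+\lambda).
\]
Proposition~\ref{pop}(a) gives $\tr\{(I-K)\widetilde S\}\le\tr(I-K)$ on $\cK$. So, with probability tending to one,
\[
\frac{\Xi_k}{n_0}\le\|\widehat c_k\|^2+\sup_{K\succ0}\big[\tr\{(I-K)(I+E)\}+\log|K|\big]=\|\widehat c_k\|^2+\tr E-\log|I+E|=(1+o_P(1))\lambda.
\]

For inactive $j$ we have $\Xi_j\ge T_j(I)\ge n_0\|\widehat S\|B_j$. Here $B_j$ is the squared cosine between $(x_{ij})_i$ and a leading left singular vector of the matrix with rows $r_i^T$. Also $\|\widehat S\|=\rho+o_P(1)$. The $B_j$ are i.i.d., distributed as $g^2/(g^2+\chi^2_{n_0-1})$ with $g$ standard normal and independent of the chi-square variable. For $z=(2+\eps)J=o(n)$,
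\[
\Pr(n_0B_j\ge z)\ge\Pr(\chi^2_{n_0-1}\le n_0)\Pr\Big(g^2\ge\frac z{1-z/n_0}\Big)=e^{-(1+\eps/2+o(1))J}.
\]
The number of inactive $j$ with $n_0B_j\ge z$ is thus binomial with mean at least $De^{\eps J/3}$ for large $n$. It exceeds $D$ with probability tending to one. All these covariates have $\Xi_j\ge(1+\eps/2-o_P(1))n\lambda$, so they outrank $k$. \hfill$\square$

\subsection{Proof of Theorem \ref{general}}

We use the notation of Appendix A, and write $\mathbb P_n$ for the sample average. We need the following inequality \cite{GSS}. If $\xi_i$ are i.i.d.\ with $\Pr(|\xi_i|>t)\le2\exp\{-(t/M')^\beta\}$ and $0<\beta\le1$, then
\begin{equation}\label{weib}
\Pr\{|(\mathbb P_n-\E)\xi|>u\}\le2\exp[-c_2\min\{nu^2,(nu)^\beta\}],
\end{equation}
where $c_2>0$ depends only on $M'$ and $\beta$. We apply it with $\beta=\alpha/2$.

Let $\Delta=(\mathbb P_n-\E)l_0$, $g=\nabla\Delta(\bar\vartheta)$ and $e_n=\sup_{\eta\in\mathcal H}\|\nabla^2\Delta(\bar\tau,\eta)\|$. The function $\Delta$ is quadratic in $\tau$. Expanding first in $\tau$ and then in $\eta$ gives
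\[
\Delta(\vartheta)-\Delta(\bar\vartheta)\le\|g\|\,\|\vartheta-\bar\vartheta\|+e_n\|\vartheta-\bar\vartheta\|^2.
\]
On the event $e_n\le K_0/2$, Condition C.1 therefore implies $\widehat L_0-\mathbb P_nl_0(\bar\vartheta)\le\|g\|^2/(2K_0)$. Marginal model $k$ contains a point with log-likelihood $l_0(\bar\vartheta)+U_k/2$, where $U_k=2v_k^Tr-\|v_k\|^2$ has mean $\lambda_k$. On the same event,
\[
2\widehat L_k^R\ge\mathbb P_nU_k-\|g\|^2/K_0.
\]

By C.2, $\lambda_k\le\E\|r\|^2$ is bounded. So $U_k/\sqrt{\lambda_k}$ and the coordinates of $\nabla l_0(\bar\vartheta)$ satisfy the hypothesis of \eqref{weib}. Taking $u$ proportional to $\sqrt\lambda$, we obtain $\mathbb P_nU_k\ge3\lambda_k/4$ for all $k\in\cB$, and $\|g\|^2\le K_0\lambda/4$, outside an event whose probability has the stated form.

It remains to bound $e_n$. On the event $\mathbb P_nF_0\le\E F_0+1$, the map $\eta\mapsto\nabla^2\Delta(\bar\tau,\eta)$ has a bounded Lipschitz constant. Applying \eqref{weib} to $F_0$, and to the Hessian entries on a finite net of $\mathcal H$, gives $\Pr(e_n>K_0/2)\le C_2\exp(-c_3n^{\alpha/2})$. This is absorbed into the stated bound, because $\lambda$ is bounded. Outside all these events, $\widehat L_k^R\ge\lambda/4\ge\nu$ for every $k\in\cB$. \hfill$\square$

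\end{document}
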